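# Degree-Independent Discrepancy for Discrete Diffusion Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion balances load in a network by letting every node exchange tokens with all its neighbours at once. When tokens are indivisible and nodes keep no state, the best known randomised bound on the remaining discrepancy is $O(\sqrt{\Delta\log n})$, for $n$ nodes and maximum degree $\Delta$. We remove the dependence on the degree: a general class of integer-valued updates reaches discrepancy $O(\log n)$ on every graph, within the spectral time bound for divisible load. On regular graphs, a zero-inflated multinomial update reaches $O(\log n/\log\log n)$. We prove that this is optimal in the worst case among unbiased schemes, and that randomised rounding of edge flows does not attain it.

## 1 Introduction

Diffusion is one of the basic methods for distributing work over a network. In each round, every node compares its load with those of its neighbours and passes on a fraction of the differences. For divisible load, the *discrepancy* (maximum minus minimum load) falls from $K$ to $1$ in $O(\log(Kn)/(1-\lambda))$ rounds, where $1-\lambda$ is the spectral gap. How small it can be made in the same time with indivisible tokens is a long-standing question [3, 10, 11].

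If nodes first agree on a matching in each round, the answer is a constant [12], and $3$ suffices on every graph [3]. For diffusion the question has remained open. Early bounds depended on the spectral gap [2, 10, 11]. Sauerwald and Sun [12] obtained $O(\sqrt{\Delta\log n})$ by randomised rounding, which can create negative loads, and Shiraga [13] obtained the same bound without them. Stateless deterministic schemes achieve $\Theta(\Delta)$ on regular graphs [6]. Other algorithms store extra information and simulate the continuous process [1, 7]; here we consider only stateless ones.

These bounds charge a rounding error of constant size to every edge, which is why they grow with $\Delta$. We avoid this charge with an idea that Wilson, Zanasi and Constantinides [14] introduced for low-precision training. They make the update integer-valued by design, drawing unit moves from a zero-inflated multinomial whose probabilities follow the gradient. The variance of such an update is bounded by the expected *number* of moves. In diffusion, that number is proportional to the current imbalance, so the noise shrinks with the error it causes. This leads to three results.

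- On every graph, discrepancy $O(\log n)$ is reached within the spectral time bound, without negative loads.
- On regular graphs, the best worst-case expected discrepancy of an unbiased scheme is $\Theta(\log n/\log\log n)$, and a multinomial update attains it.
- The worst-case discrepancy of randomised rounding of edge flows [8, 12] is $\Theta(\log n)$.

A factor of $\log\log n$ remains open on irregular graphs, and our lower bound does not cover biased schemes.

The closest precedent for the method is selfish load balancing. Berenbrink et al. [4] study a multinomial protocol on the complete graph, and bound its variance by the imbalance in order to control the sum of squared deviations. On general networks, that approach gives bounds that depend on the spectral gap [5]. We apply the same principle to each linear statistic of the loads, and combine it with the local 2-divergence method of [9, 12, 13]. This eliminates both the gap and the degree.

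Section 2 defines the class of schemes and proves the general convergence bound. Section 3 presents the multinomial update and its sharper analysis, and Section 4 gives the lower bounds. Supporting lemmas are proved in the appendices.

## 2 Discrete Diffusion Updates and their Convergence

Let $G=(V,E)$ be a connected graph on $n\ge2$ nodes. Let $P$ be a symmetric stochastic matrix with $P_{uu}\ge1/2$, whose positive off-diagonal entries correspond to the edges of $G$. Its eigenvalues lie in $[0,1]$, and we write $\lambda<1$ for the second largest. On a $d$-regular graph we always take $P_{uv}=1/(2d)$ on edges.

Continuous diffusion is the update $x_{t+1}\leftarrow Px_t$. It is gradient descent on the energy
$$\mathcal E(x):=\sum_{uv\in E}P_{uv}\,(x(u)-x(v))^2=\langle x,(I-P)x\rangle ,$$
and it moves the amount $f_{uv}:=P_{uv}\,(x(u)-x(v))_+$ from $u$ to $v$. Its discrete counterpart is the following.

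**Definition 2.1 (Discrete diffusion scheme).** Loads are vectors $x_t\in\mathbb Z^V$. In each round, every node $u$ draws non-negative integers $(g_{uv})_{v\sim u}$ with finite means, from a law determined by its own and its neighbours' current loads. Different nodes draw independently. Then
$$x_{t+1}(v)\leftarrow x_t(v)+\sum_{u\sim v}(g_{uv}-g_{vu}).$$
Write $\mathbb E_t$ for expectation given $x_0,\dots,x_t$. The scheme is *unbiased* if $\mathbb E_t[g_{uv}-g_{vu}]=P_{uv}(x_t(u)-x_t(v))$ on every edge.

Our convergence result needs one assumption.

**Assumption 2.2 (Unit trials).** Given the current loads:

(a) each node performs finitely many independent trials, and each trial sends at most one token;

(b) $\mathbb E_t[g_{uv}]=f_{uv}$ for all adjacent $u,v$.

Such a scheme is unbiased. One example is *edge rounding*, which sends $\lfloor f_{uv}\rfloor$ tokens along each edge and, independently, one more with probability $f_{uv}-\lfloor f_{uv}\rfloor$.

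Let $\bar x$ be the average load and $y_t:=x_t-\bar x\mathbf 1$. Write $\operatorname{disc}(x):=\max_v x(v)-\min_v x(v)$, and fix $K\ge\max\{1,\operatorname{disc}(x_0)\}$. With natural logarithms, put
$$L:=\log n,\qquad T:=\left\lceil\frac{4\log(Kn)}{1-\lambda}\right\rceil .$$

**Proposition 2.3.** *Under Assumption 2.2, for every $t\ge T$ and every $h\in\mathbb R^V$ with $\|h\|_2=1$,*
$$\mathbb E\exp\big(\langle h,y_t\rangle/8\big)\le3 .$$
*Consequently $\mathbb E\operatorname{disc}(x_t)\le16\log(6n)$, and for every $\delta\in(0,1)$,*
$$\Pr\big[\operatorname{disc}(x_t)>16\log(6n/\delta)\big]\le\delta .$$

*Proof.* Put $\rho:=\max\{\lambda,3/4\}$ and $A:=K\sqrt n$. Since $\|y_0\|_2\le A/2$, we have
$$\|P^jy_0\|_2\le A\rho^j/2\qquad(j\ge0).\tag{2.1}$$
Let $\eta_j:=x_{j+1}-Px_j$ be the noise in round $j$. The deviation from the continuous process is
$$z_t:=x_t-P^tx_0=\sum_{j<t}P^{t-1-j}\eta_j .$$
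We show by strong induction on $t$ that, for all unit vectors $h$,
$$\mathbb E\exp\big(\langle h,z_t\rangle/8\big)\le2\exp(A\rho^t/8).\tag{2.2}$$

The case $t=0$ holds because $z_0=0$. For $t\ge1$, put $h_j:=P^{t-1-j}h$ and define
$$c_{j,uv}:=P_{uv}\,(h_j(u)-h_j(v))^2,\qquad W:=\sum_{j<t}\sum_{uv\in E}c_{j,uv}\,|x_j(u)-x_j(v)| .$$
We have $\langle h,z_t\rangle=\sum_{j<t}\langle h_j,\eta_j\rangle$ and $\|h_j\|_\infty\le1$. Applying Proposition A.1 to $h_j/4$ in each round gives
$$\mathbb E\exp\big(\langle h,z_t\rangle/4-W/16\big)\le1.\tag{2.3}$$

Next we bound $W$ by earlier deviations. The weights $c_{j,uv}$ are deterministic, and Proposition A.2 gives
$$\sum_{j,uv}c_{j,uv}\le1,\qquad\sum_{j,uv}c_{j,uv}\,\rho^j\le\rho^{t-1}.$$
Set $R_j(u):=|z_j(u)|-A\rho^j$. The induction hypothesis for the vectors $\pm e_u$ gives $\mathbb E\,e^{R_j(u)/8}\le4$ for $j<t$. By (2.1),
$$|x_j(u)-x_j(v)|\le R_j(u)+R_j(v)+3A\rho^j .$$
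Since $3\rho^{t-1}\le4\rho^t$, it follows that
$$\frac W{16}\le\sum_{j,uv}\frac{c_{j,uv}}2\left(\frac{R_j(u)}8+\frac{R_j(v)}8\right)+\frac{A\rho^t}4 .$$
The sum is a convex combination of $0$ and the variables $R_j(u)/8$. Jensen's inequality therefore gives $\mathbb E\,e^{W/16}\le4\exp(A\rho^t/4)$. Hence
$$
\begin{aligned}
\mathbb E\,e^{\langle h,z_t\rangle/8}
&\le\big(\mathbb E\,e^{\langle h,z_t\rangle/4-W/16}\big)^{1/2}\big(\mathbb E\,e^{W/16}\big)^{1/2}&&\text{(Cauchy–Schwarz)}\\
&\le2\exp(A\rho^t/8)&&\text{(by (2.3)),}
\end{aligned}
$$
which proves (2.2).

For $t\ge T$ we have $A\rho^t\le1$, because $1-\rho\ge(1-\lambda)/4$. As $y_t=z_t+P^ty_0$, the first claim follows from (2.1) and (2.2). Summing it over $h=\pm e_v$ gives $\mathbb E\exp(\|y_t\|_\infty/8)\le6n$. Since $\operatorname{disc}(x_t)\le2\|y_t\|_\infty$, the other claims follow from Jensen's and Markov's inequalities. ∎

As in [14], discreteness leaves a noise floor. Here it amounts to a constant number of tokens at each node, with exponential tails, whatever the graph. The logarithm comes only from the maximum over $n$ nodes.

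## 3 Example: Multinomial

Edge rounding does not control the total number of tokens leaving a node. A multinomial update does. Following [14], let $\mathsf{ZIMultinomial}(N,r,q)$ be the law of the outcome counts in $N$ independent trials, each of which yields outcome $i$ with probability $rq_i$ and nothing with probability $1-r$.

**Definition 3.1 (ZIM diffusion).** Node $u$ computes $F_u:=\sum_{v\sim u}f_{uv}$ and $N_u:=\lceil F_u\rceil$. If $F_u=0$, it sends nothing. Otherwise it draws
$$(g_{uv})_{v\sim u}\sim\mathsf{ZIMultinomial}\big(N_u,\ F_u/N_u,\ (f_{uv}/F_u)_{v\sim u}\big).$$
Equivalently, it divides $[0,F_u)$ into intervals of lengths $f_{uv}$ and draws $N_u$ independent uniform points in $[0,N_u)$. It sends $v$ one token for each point in the interval of $v$. In *stratified* ZIM diffusion, the $i$-th point is instead uniform in $[i-1,i)$.

The stratification is borrowed from Shiraga [13]. We need it only when the degree is small.

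**Proposition 3.2.** *Both versions of ZIM diffusion satisfy Assumption 2.2, and the minimum load never decreases. If $x_0\ge0$, no node ever sends more tokens than it holds.*

*Proof.* Each point is a trial, and the expected number of points in an interval is its length. If $m$ is the current minimum load, then $u$ sends at most $N_u\le\lceil(x(u)-m)/2\rceil\le x(u)-m$ tokens. ∎

Thus Proposition 2.3 applies to ZIM diffusion on every graph. On regular graphs, the cap on the number of trials gives more.

**Proposition 3.3.** *Let $G$ be $d$-regular and $t\ge2T$. For stratified ZIM diffusion,*
$$\operatorname{disc}(x_t)=O\!\left(\min\left\{\sqrt{d\log n},\ \frac{\log n}{\log\log n}\right\}\right),$$
*both with probability $1-O(n^{-2})$ and in expectation. The bound $O(\log n/\log\log n)$ also holds without stratification when $d\ge\sqrt{\log n}$.*

*Proof.* We may assume that $n$ is large. Proposition 2.3 gives $\mathbb E[\operatorname{disc}(x_t)^2]=O(L^2)$, so by Cauchy–Schwarz it suffices to prove the bounds in probability. Proposition B.1 gives $O(\sqrt{dL})$, which is $O(L^{3/4})$ when $d<\sqrt L$. It remains to prove $O(L/\log L)$ for $d\ge\sqrt L$, in either version.

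We use the Chernoff bounds for a sum $X$ of independent Bernoulli variables with mean $\mu$:
$$\Pr[X\le\mu/2]\le e^{-\mu/8},\qquad\Pr[X\ge H]\le(e\mu/H)^H\quad(H\ge\mu).$$
Set
$$B:=100L^{3/4},\qquad k:=100L^{7/8},\qquad s:=\lceil L^{1/8}\rceil,\qquad H:=50L/\log L .$$

Fix a node $v$, and consider the window of $\lfloor L\rfloor$ rounds ending at time $t$. It begins after time $T$. In any one round, let $y$ and $y'$ be the centred loads of $v$ before and after the update. Let $D:=(-y)_+$ and $D':=(-y')_+$ be its deficits, and let $b$ be the mean absolute centred load of its neighbours before the update.

By Propositions 2.3 and B.2, except with probability $O(Ln^{-4})$,
$$|y|\le100L\quad\text{and}\quad b\le B\qquad\text{throughout the window.}\tag{3.1}$$
Given the past, the number $X$ of tokens that $v$ receives is a sum of independent Bernoulli variables. Its mean $\mu$ and the expected outflow $F_v$ satisfy
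$$|\mu-D/2|\le b/2,\qquad|F_v-y_+/2|\le b/2,\tag{3.2}$$
because $a\mapsto a_+$ is 1-Lipschitz.

*The deficit is small.* Node $v$ sends at most $F_v+1$ tokens. When $b\le B$, (3.2) gives $y'\ge y-y_+/2-B/2-1+X\ge-D-B+X$, and so
$$D'\le(D+B-X)_+ .\tag{3.3}$$
Call a round *bad* if $b\le B$, $D\ge k$ and $X<2B$. The first two conditions imply $\mu\ge0.4k\ge4B$. Each round is therefore bad with conditional probability at most $e^{-k/20}$. The probability of $s$ or more bad rounds in the window is at most $L^se^{-ks/20}\le n^{-4}$.

Suppose that (3.1) holds and fewer than $s$ rounds are bad. By (3.3), no round raises the deficit by more than $B$. A round with $D\ge k$ that is not bad lowers it by at least $B$. The deficit starts at no more than $100L=BL^{1/4}$, so it falls below $k$ within $L^{1/4}+2s$ rounds. From then on it is at most $k+(s+1)B\le3k$. In particular, $D\le3k$ and $\mu\le2k$ throughout the second half of the window, and $y_t(v)\ge-3k$.

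*The surplus is small.* In a round with $\mu\le2k$, the conditional probability that $X\ge H$ is at most
$$(2ek/H)^H\le L^{-H/10}=n^{-5}.$$
The number of trials of $v$ that send nothing has mean $N_v-F_v<1$, so it obeys the same bound. Exclude these events in every round, at a cost of $2Ln^{-5}$. In each round of the second half, $v$ then receives at most $H$ tokens and sends at least $F_v-H$. By (3.2),
$$y'\le y-F_v+2H\le y_+/2+3H .$$
Iterating for at least $L/3$ rounds from $y\le100L$ gives $y_t(v)\le7H$.

Hence $|y_t(v)|\le7H$ with probability at least $1-n^{-3}$. A union bound over $v$ finishes the proof. ∎

For comparison, [13, Theorem 1.1] gives discrepancy $18\sqrt{d\log n}$ with probability $1-2/n$. On the complete graph with $n=10^6$, this is about $6.7\times10^4$, whereas Proposition 2.3 gives $460$ at the same confidence. Shiraga's scheme does not read the neighbours' loads. Remark 4.2 shows that its dependence on $d$ cannot be removed by a better analysis.

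## 4 Lower Bounds

We first show that the worst-case bound of Proposition 3.3 is optimal. The result covers every unbiased scheme, including those that send tokens in both directions or correlate the edges of a sender arbitrarily.

**Proposition 4.1.** *Let $G$ be $d$-regular with $L^4\le d\le n^{1/3}$ and $1-\lambda\ge1/L$, and let $\bar x\in\mathbb Z+\frac12$. For large $n$, every unbiased scheme satisfies, at every time $t$,*
$$\mathbb E\operatorname{disc}(x_t)+\mathbb E\operatorname{disc}(x_{t+1})\ge\frac{\log n}{50\log\log n}.$$

For example, one may take the Cartesian product of four copies of the complete graph on $q$ nodes, with $q$ large and even. It has $n=q^4$, $d=4(q-1)$ and $1-\lambda\ge1/8$.

*Proof.* It suffices to condition on a load vector $x_t=x$ with $\operatorname{disc}(x)\le L$, and to bound the expected discrepancy of the next vector $x'$. Let $\tilde g$ be an independent copy of the draws, with result $\tilde x'$, and put $Y_{uv}:=g_{uv}-\tilde g_{uv}$.

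Every load is at distance at least $1/2$ from $\bar x$, so $\mathcal E(x)\ge(1-\lambda)n/4\ge n/(4L)$. Each edge contributes at most $L^2/(2d)$ to $\mathcal E(x)$. Hence at least $nd/(2L^3)$ edges join unequal loads.

On such an edge, the net flow $M=g_{uv}-g_{vu}$ is an integer with $1/(2d)\le|\mathbb EM|\le1/2$. Therefore
$$\mathbb E|Y_{uv}|+\mathbb E|Y_{vu}|\ge\mathbb E|M-\tilde M|\ge\mathbb E|M-\mathbb EM|\ge\frac1{2d}.$$
Call an arc $(u,v)$ *noisy* if $\mathbb E|Y_{uv}|\ge1/(4d)$. There are at least $nd/(2L^3)$ noisy arcs. It follows that at least $n/(4L^3)$ nodes have $a:=\lceil d/(4L^3)\rceil$ or more noisy incoming arcs. Among these nodes, greedily choose a set $S$ with pairwise distances at least $3$. Then
$$|S|\ge\frac n{4L^3(d^2+1)}\ge n^{1/4}.$$

For $v\in S$ we have
$$x'(v)-\tilde x'(v)=\sum_{u\sim v}Y_{uv}-\sum_{u\sim v}Y_{vu}.$$
Regard the second sum as a single term. As $v$ ranges over $S$, all terms then come from distinct senders. They are thus independent, symmetric and integer-valued. Moreover, $\max_{v\in S}|x'(v)-\tilde x'(v)|$ is convex in each of them.

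For every $v\in S$, replace $a$ noisy terms by independent variables that equal $\pm1$ with probability $1/(8d)$ each and $0$ otherwise. Replace all other terms by $0$. By Proposition C.1, the expected maximum does not increase. Call the resulting independent sums $Z_v$. For $j:=\lfloor L/(20\log L)\rfloor\le a$,
$$\Pr[Z_v=j]\ge\binom aj(8d)^{-j}\Big(1-\frac1{4d}\Big)^{d}\ge\frac34\,(32L^3j)^{-j}\ge\frac34\,L^{-4j}\ge\frac34\,n^{-1/5}.$$
So $\max_{v\in S}|Z_v|\ge j$ with probability $1-o(1)$. Since $x'$ and $\tilde x'$ have the same average,
$$2\,\mathbb E\operatorname{disc}(x')\ge\mathbb E\|x'-\tilde x'\|_\infty\ge(1-o(1))\,j.\qquad∎$$

**Remark 4.2.** Suppose that $\mathbb E_t[g_{uv}]=x_t(u)/(2d)$, as in [13]. Take the same graphs, with $\bar x=d$. If $\operatorname{disc}(x_t)\le d/2$, all these means lie in $[1/4,3/4]$, so $\mathbb E|Y_{uv}|\ge1/4$ on every arc. The comparison above now yields at least $n^{1/4}$ independent sums of $d$ variables, each equal to $\pm1$ with probability $1/8$. By Cramér's moderate deviation theorem, their expected maximum is $\Omega(\sqrt{dL})$. For such schemes the bound of Proposition 4.1 therefore rises to $\Omega(\sqrt{d\log n})$.

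Finally, Proposition 2.3 is tight for edge rounding. On the complete graph, the multinomial update is therefore better than rounding by an unbounded factor.

**Proposition 4.3.** *Run edge rounding on the complete graph with $\bar x\in\mathbb Z+\frac12$. For every $t\ge2T$, we have $\operatorname{disc}(x_t)\ge(\log n)/200$ with probability $1-o(1)$.*

*Proof.* Put $j_i:=2^{i-1}$, and let $r$ be the largest index with $j_r\le L/100$. For large $n$ we have $t-r\ge T$. By Proposition 2.3, with probability $1-o(1)$ the discrepancy is at most $L^2$ at all times from $t-r$ to $t$.

Let $S_0$ be any set of $\lfloor\sqrt n\rfloor$ nodes. Each of them satisfies $|y_{t-r}(v)|\ge1/2=j_0$. Define
$$S_i:=\{v\in S_{i-1}:|y_{t-r+i}(v)|\ge j_i\}.$$
While the discrepancy is at most $L^2$, Proposition C.2 shows that, given the past, $|S_{i+1}|$ stochastically dominates $\mathrm{Binomial}(|S_i|,e^{-15j_i})$. Also $\sum_{i<r}j_i\le j_r\le L/100$. Composing these thinnings gives
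$$\Pr[S_r=\emptyset]\le(1-n^{-0.15})^{\lfloor\sqrt n\rfloor}+o(1)=o(1).$$
Any $v\in S_r$ has $\operatorname{disc}(x_t)\ge|y_t(v)|\ge j_r>L/200$. ∎

## Appendix A. Lemmas for Section 2

The first lemma is an exponential counterpart of the second-moment calculation for the ZIM update in [14]. The load differences appear in it to the first power.

**Proposition A.1.** *Under Assumption 2.2, if $|h(u)-h(v)|\le1$ on every edge, then*
$$\log\mathbb E_t\,e^{\langle h,\eta_t\rangle}\le\sum_{uv\in E}P_{uv}\,|x_t(u)-x_t(v)|\,(h(u)-h(v))^2 .$$

*Proof.* To a trial of node $u$, assign the variable $\xi:=h(v)-h(u)$ if it sends a token to $v$, and $\xi:=0$ if it sends nothing. Since $\mathbb E_t\,x_{t+1}=Px_t$, we have $\langle h,\eta_t\rangle=\sum(\xi-\mathbb E_t\xi)$, summed over all trials. Then
$$
\begin{aligned}
\log\mathbb E_t\,e^{\langle h,\eta_t\rangle}
&=\sum\big(\log\mathbb E_t\,e^{\xi}-\mathbb E_t\xi\big)&&\text{(independence)}\\
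&\le\sum\mathbb E_t\big[e^\xi-1-\xi\big]&&(\log a\le a-1)\\
&\le\sum\mathbb E_t\,\xi^2&&(|\xi|\le1)\\
&=\sum_{uv\in E}(f_{uv}+f_{vu})\,(h(u)-h(v))^2&&\text{(Assumption 2.2(b)).}
\end{aligned}
$$
Finally, $f_{uv}+f_{vu}=P_{uv}|x_t(u)-x_t(v)|$. ∎

The next lemma is a weighted form of the local 2-divergence bounds in [12, 13].

**Proposition A.2.** *If $\lambda\le\rho\le1$ and $\rho>0$, then $\sum_{s\ge0}\rho^{-s}\,\mathcal E(P^sh)\le\|h\|_2^2$ for every $h$.*

*Proof.* Expand $h$ in an orthonormal eigenbasis of $P$. The eigenvalue $1$ contributes nothing. An eigenvalue $\sigma\in[0,\lambda]$ contributes its squared coefficient times
$$\sum_{s\ge0}(1-\sigma)\,\sigma^{2s}\rho^{-s}\le\sum_{s\ge0}(1-\sigma)\,\sigma^s=1.\qquad∎$$

## Appendix B. Lemmas for Section 3

The following argument adapts that of [12, 13]. It shows that stratified ZIM diffusion retains the earlier bound on every graph.

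**Proposition B.1.** *Suppose that $P_{uv}\ge1/(2\Delta)$ on every edge. For stratified ZIM diffusion and $t\ge T$, we have $\operatorname{disc}(x_t)\le10\sqrt{\Delta L}+1$ with probability at least $1-2n^{-2}$.*

*Proof.* For any $h$, define the variables $\xi$ as in Proposition A.1. If the stratum $[i-1,i)$ of a trial of $u$ lies within one neighbour's interval, then $\xi$ is constant. Otherwise its range has length at most $2\max_v|h(v)-h(u)|$, where $v$ runs over the neighbours whose intervals meet the stratum.

Each interval meets at most two strata of the second kind, and each edge carries flow in at most one direction. The squared range lengths therefore sum to at most
$$8\sum_{uv\in E}(h(u)-h(v))^2\le16\Delta\,\mathcal E(h).$$
Hoeffding's lemma gives $\log\mathbb E_j\,e^{\theta\langle h,\eta_j\rangle}\le2\Delta\theta^2\mathcal E(h)$ for every real $\theta$. Applying this with $h=P^{t-1-j}e_v$ in each round and using Proposition A.2, we obtain $\mathbb E\,e^{\theta z_t(v)}\le e^{2\Delta\theta^2}$. Hence
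$$\Pr\big[|z_t(v)|\ge5\sqrt{\Delta L}\big]\le2e^{-25L/8}\le2n^{-3}.$$
A union bound and (2.1) give the claim. ∎

**Proposition B.2.** *Under Assumption 2.2, let $t\ge T$ and let $v$ have degree $d\ge\sqrt L$. For large $n$, the average $b:=\frac1d\sum_{u\sim v}|y_t(u)|$ satisfies $\Pr[b>100L^{3/4}]\le n^{-4}$.*

*Proof.* Put $m:=\lceil\sqrt L\rceil\le d$, and let $U$ be a set of $m$ neighbours of $v$. Summing Proposition 2.3 over the $2^m$ unit vectors with entries $\pm m^{-1/2}$ on $U$ gives
$$\mathbb E\exp\Big(\frac1{8\sqrt m}\sum_{u\in U}|y_t(u)|\Big)\le3\cdot2^m .$$
Averaging over all such $U$ and applying Jensen's inequality, we get $\mathbb E\,e^{\sqrt m\,b/8}\le3\cdot2^m$. By Markov's inequality, the probability in question is at most $3\cdot2^me^{-12.5L}\le n^{-4}$. ∎

## Appendix C. Lemmas for Section 4

**Proposition C.1.** *Let $Y$ be integrable, symmetric and integer-valued, with $\mathbb E|Y|\ge p$ for some $p\in[0,1]$. Let $Y^*$ equal $\pm1$ with probability $p/2$ each, and $0$ otherwise. Then $\mathbb E\,\varphi(Y^*)\le\mathbb E\,\varphi(Y)$ for every convex $\varphi:\mathbb R\to\mathbb R$.*

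*Proof.* By symmetry we may replace $\varphi$ by its even part, so that $\varphi(1)\ge\varphi(0)$. Convexity gives $\varphi(i)\ge\varphi(0)+|i|\,(\varphi(1)-\varphi(0))$ for every integer $i$. Taking expectations,
$$\mathbb E\,\varphi(Y)\ge\varphi(0)+p\,(\varphi(1)-\varphi(0))=\mathbb E\,\varphi(Y^*).\qquad∎$$

**Proposition C.2.** *Consider one round of edge rounding on the complete graph, with $n$ large and $\operatorname{disc}(x_t)\le L^2$. Let $1/2\le j\le L/100$ with $4j\in\mathbb Z$. Let $S$ be a set of at most $\sqrt n$ nodes, each with $|y_t(v)|\ge j$. Then the number of $v\in S$ with $|y_{t+1}(v)|\ge2j$ stochastically dominates $\mathrm{Binomial}(|S|,e^{-15j})$.*

*Proof.* Every flow is at most $L^2/n$, so each edge carries an independent Bernoulli number of tokens. If $v\in S$ has $y_t(v)\ge j$, then
$$\sum_{u}f_{vu}\ge\frac1{2(n-1)}\sum_u\big(x_t(v)-x_t(u)\big)\ge\frac j2 .$$
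Edges from $v$ into $S$ contribute at most $L^2/\sqrt n=o(1)$ to this sum. We can therefore choose a set $E_v$ of edges carrying flow from $v$ to $V\setminus S$, with total flow $\nu\in[j/8,j/4]$. If $y_t(v)\le-j$, choose incoming edges in the same way.

Let $X_v$ count the tokens that cross $E_v$. Le Cam's inequality states that a sum of independent Bernoulli variables with means $p_i$ is within total variation distance $\sum p_i^2$ of the Poisson law with the same mean. Here this distance is at most $L^3/n$. The Poisson law with mean $\nu$ gives each of the values $0$ and $4j$ probability at least $e^{-j/4}32^{-4j}\ge e^{-14.2j}$. For large $n$, it follows that
$$\Pr[X_v=0]\ge e^{-15j}\qquad\text{and}\qquad\Pr[X_v=4j]\ge e^{-15j}.$$

Now condition on all edges outside $\bigcup_{v\in S}E_v$. No edge of $E_v$ touches another node of $S$. Hence $y_{t+1}(v)=c_v\pm X_v$ for constants $c_v$, and these variables are independent over $v\in S$. The two values $X_v=0$ and $X_v=4j$ give loads that differ by $4j$, so at least one of them gives $|y_{t+1}(v)|\ge2j$. ∎
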